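# Near-Optimal Multi-Marginal Optimal Transport and Wasserstein Barycenters from $N+O(\log n)$ Two-Marginal Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-marginal optimal transport (MOT) with squared Euclidean cost is NP-hard, and so is the equivalent Wasserstein barycenter problem. For $N$ measures with at most $n$ atoms each, von Lindheim showed that $N-1$ two-marginal transport plans can be glued to a sparse MOT plan whose expected cost is at most twice the optimum. We replace the factor $2$ by $1+\varepsilon$, in every dimension and for all weights. For fixed $\varepsilon$, our algorithm solves $N+O(\log n)$ two-marginal problems of size $O(n\log n)\times n$. For equal weights and $N\ge C_\varepsilon\log n$, it needs only $N-1$ of them. The part of the work that is exponential in $1/\varepsilon$ does not depend on $N$. We also show that the worst-case ratio of von Lindheim's greedy algorithm is linear in $N$, where the known upper bound was quadratic.

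## 1 Introduction

Multi-marginal optimal transport (MOT) asks for the cheapest joint distribution with $N$ prescribed marginals. For squared Euclidean costs it goes back to Gangbo and Święch [10], and its solutions yield the Wasserstein barycenters of the marginals [1, 4]. We consider discrete measures on $\mathbb R^d$ with at most $n$ atoms each.

The problem is NP-hard [3], although it can be solved in polynomial time for fixed $d$ [2]. Once the support of the barycenter is fixed, subgradient and stochastic mirror descent methods apply, with gradients supplied by two-marginal optimal transport (OT) [7, 8]. Their standard error bounds are additive and scale with the squared diameter of the support, which can exceed the optimal cost by any factor.

Relative error bounds are known for two kinds of free-support methods. The first kind solves one linear program (LP) that involves all $N$ measures. Borgwardt [5] obtained the factor $2$ in this way. Wang and Xie [14] obtained a polynomial-time approximation scheme by solving the LP over all averages of atoms of a few sampled measures.

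The second kind, due to von Lindheim [12], calls a two-marginal solver $N-1$ times and glues the results. His *reference algorithm* couples all inputs to one of them. Its ratio is at most $N$ for a reference of largest weight, and at most $2$ in expectation for a random reference [12, Thm. 3.4]. Both bounds are asymptotically sharp [12, Thm. 3.5]. A later variant obtains the factor $2$ deterministically with $N(N-1)/2$ calls [13]. For his *greedy algorithm* he proved the upper bound $(2N^2-5)/3$ and a linear lower bound, and he conjectured that the upper bound can be improved.

Our main result is that methods of the second kind can reach the accuracy of the first. Fix an integer $k\ge2$ and $\varepsilon\in(0,1]$. With $T=O(k\varepsilon^{-3}\log n)$ calls to the solver, we learn a reference measure with $O(nT)$ atoms that gives the expected ratio $1+1/k+\varepsilon$. Apart from projecting and sorting the inputs once, the learning takes $d\,n^{k+1}T^{O(1)}$ further operations, whatever $N$ is. For example, the ratio $3/2+\varepsilon$ costs an additive term that is cubic in $n$ up to logarithms.

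| Method | Ratio | Main computation |
|---|---|---|
| Reference [12] | $2$ in expectation | $N-1$ OT problems |
| Pairwise [13] | $2$ | $N(N-1)/2$ OT problems |
| Wang–Xie [14] | $1+\varepsilon$ | LP with all $N$ measures and $n^{O(1/\varepsilon)}$ candidate points |
| Theorem 3.5 | $1+1/k+\varepsilon$ in expectation | $N+T$ OT problems and $d\,n^{k+1}T^{O(1)}$ operations |
| Theorem 3.6 (equal weights, $N\ge280T/\varepsilon$) | $1+1/k+\varepsilon$ in expectation | $N-1$ OT problems and $d\,n^{k+1}T^{O(1)}$ operations |

Several ingredients are borrowed. The candidate points are those of [14], which rest on the sampling argument of Inaba, Katoh and Imai [11]. The weighted entropy in our update comes from the multi-scale experts algorithm of Bubeck, Devanur, Huang and Niazadeh [6]. Our rounding is importance sampling as used for coresets [9]. The new step is to learn how to move the atoms of one input measure, and to measure the change of the dual potential along each move against the cost of that move. This gives relative errors, and it allows every OT problem to be sparsified before it is solved.

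As a second result, we show that the worst-case ratio of the greedy algorithm lies between $(1/\ln2-o(1))N$ and $4N$. This confirms the conjecture above.

Section 2 collects the facts that connect reference measures with MOT plans. Section 3 contains the algorithms and their error bounds, and Section 4 discusses what remains open. The proofs for the greedy algorithm are in the appendix.

## 2 Relation of Reference Measures and MOT Plans

Let $\mu^1,\dots,\mu^N$ be probability measures on $\mathbb R^d$, where $\mu^i$ has $n_i\le n$ atoms and $n,N\ge2$. Let $\lambda_1,\dots,\lambda_N>0$ sum to one. We write $\mathcal W_2$ for the Wasserstein-2 distance, $\Pi(\cdot)$ for the set of plans with given marginals and $\delta(x)$ for a Dirac measure. The OT solver is assumed to return, for measures with $a$ and $b$ atoms, an optimal plan with at most $a+b-1$ atoms.

We represent a plan by random vectors $(X_1,\dots,X_N)$, and $|U|^2$ denotes the average of $\|U\|^2$ over the plan. The symbol $\mathbb E$ is reserved for the random choices of an algorithm. The MOT and barycenter objectives are
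$$\Phi(\pi)=\sum_{s<t}\lambda_s\lambda_t|X_s-X_t|^2=\sum_i\lambda_i\Big|X_i-\sum_j\lambda_jX_j\Big|^2,\qquad \Psi(\nu)=\sum_i\lambda_i\mathcal W_2^2(\nu,\mu^i).$$
They have the same minimum, and the law $\nu$ of $\sum_j\lambda_jX_j$ satisfies $\Psi(\nu)\le\Phi(\pi)$ [12, Lem. 2.1, Prop. 2.6]. Hence all upper bounds below also hold for barycenters.

Fix an optimal plan $\hat\pi$, represented by $(Y_1,\dots,Y_N)$, and put $\hat m=\sum_i\lambda_iY_i$. The law $\hat\nu$ of $\hat m$ minimizes $\Psi$, and $|Y_i-\hat m|=\mathcal W_2(\mu^i,\hat\nu)$ [12, Thm. 2.3, Prop. 2.5]. Expanding squares gives, for every random vector $U$,
$$\sum_i\lambda_i|U-Y_i|^2=\Phi(\hat\pi)+|U-\hat m|^2. \tag{2.1}$$
The same identity holds for any plan and its weighted mean.

We first recall the gluing from [12, Sec. 3.1], for an arbitrary reference measure.

**Lemma 2.1.** *Suppose that a plan with $M$ atoms has a marginal $\nu$ with $n_\nu$ atoms. A plan in $\Pi(\nu,\mu)$ with $M'$ atoms can be glued to it along $\nu$ so that the result has at most $M+M'-n_\nu$ atoms. In particular, the solver's plans from $\nu$ to $\mu^1,\dots,\mu^N$ yield $\tilde\pi\in\Pi(\mu^1,\dots,\mu^N)$ with*
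$$\Phi(\tilde\pi)\le\Psi(\nu),\qquad \#\operatorname{supp}\tilde\pi\le\sum_in_i-N+n_\nu .$$

*Proof.* Above each atom of $\nu$, couple the two conditional distributions by the north-west corner rule. If they have $a$ and $b$ atoms, this gives at most $a+b-1$ atoms. Summing over the atoms of $\nu$ proves the first claim.

Starting from $\nu$ and gluing $N$ times gives $(U,X_1,\dots,X_N)$ with $|U-X_i|=\mathcal W_2(\nu,\mu^i)$, and the $i$-th step adds at most $n_i-1$ atoms. Let $\tilde\pi$ be the law of $(X_1,\dots,X_N)$ and apply (2.1) to it. ∎

The next lemma provides the candidate points, compare [11, 14].

**Lemma 2.2.** *Draw $J,J_1,\dots,J_k$ independently from $\lambda$ and set*
$$\Omega=\operatorname{supp}\mu^J\cup\Big\{\tfrac1k(x_1+\dots+x_k):x_l\in\operatorname{supp}\mu^{J_l}\Big\}. \tag{2.2}$$
*Let $Z$ be a point of $\Omega$ nearest to $\hat m$. Then*
$$\mathbb E|Y_J-\hat m|^2=\Phi(\hat\pi),\qquad \mathbb E\Psi(\mu^J)\le\mathbb E\sum_i\lambda_i|Y_J-Y_i|^2=2\Phi(\hat\pi),$$
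$$\mathbb E\sum_i\lambda_i|Z-Y_i|^2\le\Big(1+\frac1k\Big)\Phi(\hat\pi).$$
*Moreover, every draw satisfies*
$$|Y_J-Z|^2\le4|Y_J-\hat m|^2\le16\,\Psi(\mu^J). \tag{2.3}$$

*Proof.* The first line follows from the definition of $\Phi$ and (2.1). As functions of the indices, the vectors $Y_{J_l}-\hat m$ are independent and centered. Thus
$$\mathbb E|Z-\hat m|^2\le\mathbb E\Big|\frac1k\sum_lY_{J_l}-\hat m\Big|^2=\frac{\Phi(\hat\pi)}k,$$
and (2.1) gives the second line.

Since $Y_J\in\Omega$, we have $|Z-\hat m|\le|Y_J-\hat m|$, which gives the first inequality in (2.3). For the second, the triangle and Minkowski inequalities yield $\mathcal W_2(\mu^J,\hat\nu)\le\Psi(\mu^J)^{1/2}+\Psi(\hat\nu)^{1/2}\le2\Psi(\mu^J)^{1/2}$. ∎

We will also use that dual potentials can be chosen from a small set that does not depend on the reference.

**Lemma 2.3.** *Let $\mu$ have at most $n$ atoms and let $\Omega$ be finite. There is a set $\mathcal G$ of at most $(n\,\#\Omega)^{n-1}$ functions on $\operatorname{supp}\mu$ with the following property. For every probability measure $\nu$ on $\Omega$ and every optimal $\pi\in\Pi(\nu,\mu)$, one shortest-path computation yields $g\in\mathcal G$ such that*
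$$f(z):=\min_{y\in\operatorname{supp}\mu}\big(\|z-y\|^2-g(y)\big),\qquad z\in\Omega,$$
*satisfies $f(z)+g(y)=\|z-y\|^2$ on $\operatorname{supp}\pi$.*

*Proof.* On $\operatorname{supp}\mu$, give the arc $y'\to y$ the length
$$\min\{\|z-y\|^2-\|z-y'\|^2:(z,y')\in\operatorname{supp}\pi\}.$$
There is no negative cycle, since shifting mass along it would improve $\pi$. Let $g$ be the shortest-path distance from a fixed atom. For $(z,y')\in\operatorname{supp}\pi$ and all $y$, we have $g(y)\le g(y')+\|z-y\|^2-\|z-y'\|^2$. So $y'$ attains the minimum defining $f(z)$.

The function $g$ is determined by listing, for each atom other than the root, its parent in a shortest-path tree and the point $z\in\Omega$ that realizes this arc. There are at most $(n\,\#\Omega)^{n-1}$ such lists. ∎

Finally, we need a rough estimate of the size of $\Psi$. One-dimensional transport, which only requires sorting, is enough.

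**Lemma 2.4.** *Let $\alpha$ be a probability measure with at most $n$ atoms and $\Psi(\alpha)>0$. Let $\theta$ be a standard Gaussian vector, put $P_\theta x=\langle\theta,x\rangle$, and set*
$$S_0=\sum_i\lambda_i\mathcal W_2^2\big((P_\theta)_\#\alpha,(P_\theta)_\#\mu^i\big). \tag{2.4}$$
*Then $S_0>0$ almost surely, $\mathbb ES_0\le\Psi(\alpha)$, and $\mathbb E\ln(\Psi(\alpha)/S_0)\le4\ln n+2$.*

*Proof.* Projecting optimal plans gives $\mathbb ES_0\le\Psi(\alpha)$.

For $\mu^i\ne\alpha$, let $\kappa_i$ be the smallest absolute value of $\langle\theta,x-y\rangle/\|x-y\|$ over atoms $x$ of $\alpha$ and $y\neq x$ of $\mu^i$. A union bound gives $\mathbb P(\kappa_i\le s)\le n^2s$. Hence $\kappa_i>0$ almost surely and $\mathbb E\ln(1/\kappa_i)\le2\ln n+1$.

Every plan between the projections lifts to a plan in $\Pi(\alpha,\mu^i)$. Therefore $S_0/\Psi(\alpha)\ge\sum_ip_i\kappa_i^2$, where the weights $p_i=\lambda_i\mathcal W_2^2(\alpha,\mu^i)/\Psi(\alpha)$ sum to one. Concavity of the logarithm finishes the proof. ∎

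## 3 Algorithms for MOT Approximation

### 3.1 Algorithm 1 – Learned Reference Algorithm

Fix an integer $k\ge2$ and $\varepsilon\in(0,1]$, and set
$$\gamma=\frac\varepsilon{20},\qquad\eta=\frac{\gamma^2}{16},\qquad L=\ln(2n^{k+1}),\qquad T=\Big\lceil\frac{8L}{\eta\gamma}\Big\rceil=O(k\varepsilon^{-3}\log n).$$
Let $\alpha=\mu^J$ and let $\Omega$ be as in (2.2). A *move* is a pair $e=(x,z)\in\operatorname{supp}\alpha\times\Omega$ with $x\ne z$, and its cost is $c_e=\|x-z\|^2$. The set $\mathcal E$ of moves satisfies $\#\mathcal E\le n\,\#\Omega\le\exp(L)$.

A vector $\rho\in[0,\infty)^{\mathcal E}$ specifies how much mass makes each move. We write
$$\rho(x)=\sum_z\rho_{x,z},\qquad S(\rho)=\sum_ec_e\rho_e,\qquad\nu(\rho)=\alpha+\sum_{(x,z)\in\mathcal E}\rho_{x,z}\big(\delta(z)-\delta(x)\big).$$
If $\rho(x)$ is at most the mass $\alpha(x)$ for every $x$, then $\nu(\rho)$ is a probability measure on $\Omega$. The algorithm uses two operations on positive vectors $\rho$.

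**Capping.** The vector $\rho'=\operatorname{Cap}(\rho)$ is given by $\rho'_{x,z}=\rho_{x,z}\exp(-\tau_x/c_{x,z})$. Here $\tau_x=0$ if $\rho(x)\le(1-2\gamma)\alpha(x)$. Otherwise $\tau_x>0$ is any number for which
$$(1-3\gamma)\alpha(x)\le\rho'(x)\le(1-2\gamma)\alpha(x).$$

**Rounding.** Put $q=S(\rho)/(nT)$ and $w_{x,z}=\min\{q/c_{x,z},\,\alpha(x)/T\}$. Draw independent Poisson variables $Q_e$ with means $\rho_e/w_e$ and set $\tilde\rho_e=w_eQ_e$. Repeat the whole draw until
$$\tilde\rho(x)\le(1-\gamma)\alpha(x)\ \text{ for all }x,\qquad S(\tilde\rho)\ge\tfrac12S(\rho),\qquad\#\operatorname{supp}\tilde\rho\le8nT. \tag{3.1}$$
The accepted vector is $\operatorname{Round}(\rho)$.

> **Algorithm 1 (Learned reference algorithm)**
>
> 1. Draw $J,J_1,\dots,J_k,i_1,\dots,i_T$ independently from $\lambda$. Form $\alpha$, $\Omega$ and $\mathcal E$, and compute $S_0$ by (2.4).
> 2. Set $\rho^0_e=S_0/(c_e\,\#\mathcal E)$ and $\rho^1=\operatorname{Cap}(\rho^0)$.
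> 3. For $t=1,\dots,T$:
>    - Set $\tilde\rho^t=\operatorname{Round}(\rho^t)$ and $\nu^t=\nu(\tilde\rho^t)$.
>    - Solve the OT problem between $\nu^t$ and $\mu^{i_t}$, and obtain $g,f$ from Lemma 2.3.
>    - For each move $e=(x,z)$, set
>    $$b_e=\max\Big\{\frac{f(z)-f(x)}{c_e},-\frac1\gamma\Big\}+\gamma. \tag{3.2}$$
>    - Set $\rho^{t+1}=\operatorname{Cap}\big((\rho^t_e\exp(-\eta b_e))_e\big)$.
> 4. Draw $t_*$ uniformly from $\{1,\dots,T\}$. Solve the OT problems between $\nu^{t_*}$ and all $\mu^i$, and output the plan $\tilde\pi$ of Lemma 2.1.

If $\mathcal E$ is empty or $S_0=0$, we use $\tilde\rho^t=0$ and $\nu^t=\alpha$ for all $t$.

The potentials in round $t$ depend on the outcome of the rounding, so an estimate for one fixed potential would not suffice. The following estimate is uniform.

**Lemma 3.1.** *Let $\rho>0$ satisfy $\rho(x)\le(1-2\gamma)\alpha(x)$ for all $x$. Each draw satisfies (3.1) with probability at least $1/2$. For every fixed finite set $\mathcal F\subset\mathbb R^{\mathcal E}$, the vector $\tilde\rho=\operatorname{Round}(\rho)$ satisfies*
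$$\mathbb E\max_{\psi\in\mathcal F}\sum_ec_e\big(\tilde\rho_e\psi_e-\rho_e(\exp(\psi_e)-1)\big)\le q\ln(2\,\#\mathcal F).$$

*Proof.* Let $Q$ be Poisson with mean $a$. For $s\in[0,1]$ and $u\in\mathbb R$, convexity gives
$$\mathbb E\exp(usQ)=\exp\big(a(\exp(us)-1)\big)\le\exp\big(as(\exp(u)-1)\big). \tag{3.3}$$

Consider a single draw. We bound the failure probabilities of the three conditions in (3.1).

- The variable $T\tilde\rho(x)/\alpha(x)$ is a combination of the $Q_{x,z}$ with coefficients in $[0,1]$, and its mean is at most $(1-2\gamma)T$. Apply (3.3) with $u=\gamma/2$, and use $\exp(u)-1\le u+u^2$. By Markov's inequality, the variable exceeds $(1-\gamma)T$ with probability at most $\exp(-\gamma^2T/4)\le\exp(-2L)\le1/(8n)$. There are at most $n$ atoms $x$.
- The variable $S(\tilde\rho)$ has mean $S(\rho)$ and variance at most $qS(\rho)$. By Chebyshev's inequality, the second condition fails with probability at most $4/(nT)\le1/8$.
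- The expected support size is at most $\sum_e\rho_e/w_e\le2nT$. So the third condition fails with probability at most $1/4$.

This proves the first claim.

Denote the sum in the second claim by $\Xi_\psi$. For a single draw, (3.3) with $s=c_ew_e/q$ and $u=\psi_e$ gives $\mathbb E\exp(\Xi_\psi/q)\le1$. Conditioning on (3.1) at most doubles this expectation. By Jensen's inequality,
$$\mathbb E\max_\psi\Xi_\psi/q\le\ln\sum_\psi\mathbb E\exp(\Xi_\psi/q)\le\ln(2\,\#\mathcal F).\qquad∎$$

Next we bound the work and the size of the output. Arithmetic operations, $\exp$, $\ln$ and draws of standard random variables are counted at unit cost.

**Proposition 3.2.** *Algorithm 1 solves $N+T$ OT problems, each between a measure with at most $9nT$ atoms and one of the inputs. Its output satisfies*
$$\#\operatorname{supp}\tilde\pi\le\sum_in_i-N+9nT.$$
*Besides these problems and the gluing, it needs $O(Nn(d+\log n))+d\,n^{k+1}T^{O(1)}$ operations in expectation.*

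*Proof.* The support bounds follow from (3.1) and Lemma 2.1. Computing $S_0$ takes $O(Nn(d+\log n))$ operations. In each round, the Bellman–Ford algorithm takes $O(n^3)$ operations. Computing the arc lengths, evaluating $f$, rounding and updating take $d\,n^{k+1}T^{O(1)}$ expected operations.

It remains to find $\tau_x$ when $\rho(x)>(1-2\gamma)\alpha(x)$. Consider the levels $\alpha(x)(1-\gamma/2)^j$, $j\geq0$, down to the first one below $\gamma\alpha(x)/(2\#\Omega)$. List $0$ and all $\tau>0$ at which some term $\rho_{x,z}\exp(-\tau/c_{x,z})$ equals a level. This list has $\#\Omega\cdot T^{O(1)}$ entries, and at the largest one the terms sum to at most $\gamma\alpha(x)/2$.

By sorting and binary search, find the first entry at which the sum is at most $(1-2\gamma)\alpha(x)$. No term crosses a level strictly between this entry and the preceding one. So the sum is at least $(1-\gamma/2)(1-5\gamma/2)\alpha(x)\ge(1-3\gamma)\alpha(x)$, as required. ∎

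For the error analysis, we compare the iterates with a vector $\rho^*$ built from the optimal plan. With $Z$ from Lemma 2.2, let $\rho^*$ be $1-3\gamma$ times the law of $(Y_J,Z)$, restricted to $\mathcal E$. Put $S^*=S(\rho^*)$. By (2.3),
$$\rho^*(x)\le(1-3\gamma)\alpha(x),\qquad S^*\le4|Y_J-\hat m|^2\le16\Psi(\alpha). \tag{3.4}$$
The next lemma is the reason why the diameter of the supports does not enter our bounds.

**Lemma 3.3.** *Consider one round, with rounded vector $\tilde\rho$, input $\mu^i$ and potentials $f,g$. Put $W=\mathcal W_2^2(\nu(\tilde\rho),\mu^i)$ and $D=\int f\,d\alpha+\int g\,d\mu^i$. Then*
$$D+\sum_ec_e\rho^*_eb_e\le|Z-Y_i|^2+3\gamma|Y_J-Y_i|^2+\gamma S^*, \tag{3.5}$$
$$D+\sum_ec_e\tilde\rho_e(b_e-2\eta b_e^2)\ge(1-\gamma)W+\tfrac34\gamma S(\tilde\rho). \tag{3.6}$$

*Proof.* Let $(x,z,y)$ be a value of $(Y_J,Z,Y_i)$. We always have $f(x)+g(y)\le\|x-y\|^2$. If $e=(x,z)$ is a move, then
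$$f(x)+g(y)+c_e(b_e-\gamma)\le\max\Big\{\|z-y\|^2,\ \|x-y\|^2-\frac{c_e}\gamma\Big\}\le\frac{\|z-y\|^2}{1-\gamma},$$
because $\|x-y\|^2\le\|x-z\|^2/\gamma+\|z-y\|^2/(1-\gamma)$. If $z=x$, the same bound holds without the term $c_e(b_e-\gamma)$. Combine the first inequality and this one with weights $3\gamma$ and $1-3\gamma$, and average over $\hat\pi$. This gives (3.5).

For (3.6), write $\nu=\nu(\tilde\rho)$. By Lemma 2.3 and (3.2),
$$W=D+\sum_{(x,z)}\tilde\rho_{x,z}\big(f(z)-f(x)\big)\le D+\sum_ec_e\tilde\rho_eb_e-\gamma S(\tilde\rho). \tag{3.7}$$
For an atom $v$ of $\nu$, let $y_v$ be a nearest point to which the computed plan sends mass from $v$. With $r_v=\|v-y_v\|$, we have $\sum_v\nu(v)r_v^2\le W$.

If $\tilde\rho_e>0$ for $e=(x,z)$, then (3.1) shows that both $x$ and $z$ are atoms of $\nu$. Hence
$$f(z)-f(x)\le\|z-y_x\|^2-\|x-y_x\|^2\le c_e+2\sqrt{c_e}\,r_x,$$
and the same holds with $x$ and $z$ exchanged. It follows that
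$$c_eb_e^2\le\big((1+\gamma)\sqrt{c_e}+2\max\{r_x,r_z\}\big)^2\le3c_e+8(r_x^2+r_z^2).$$
By (3.1), $\nu(v)$ is at least $\gamma$ times the total mass that $\tilde\rho$ moves into or out of $v$. Therefore
$$\sum_ec_e\tilde\rho_eb_e^2\le3S(\tilde\rho)+8W/\gamma.$$
Together with (3.7), $16\eta/\gamma=\gamma$ and $6\eta\le\gamma/4$, this proves (3.6). ∎

We now sum over the rounds. Put $W_t=\mathcal W_2^2(\nu^t,\mu^{i_t})$ and
$$R(i)=|Z-Y_i|^2+\gamma\big(3|Y_J-Y_i|^2+8|Y_J-\hat m|^2+\Psi(\mu^J)\big).$$
Lemma 2.2 gives
$$\mathbb E\sum_i\lambda_iR(i)\le\Big(1+\frac1k+16\gamma\Big)\Phi(\hat\pi). \tag{3.8}$$

**Lemma 3.4.** *Fix arbitrary indices $J,J_1,\dots,J_k,i_1,\dots,i_T$. With the expectation taken over $\theta$ and the roundings,*
$$\frac1T\sum_{t=1}^T\mathbb E\Big[(1-\gamma)W_t+\frac\gamma2S(\tilde\rho^t)\Big]\le\frac1T\sum_{t=1}^TR(i_t).$$

*Proof.* If $\Psi(\alpha)=0$, then $S_0=0$ and the left side vanishes. If $\mathcal E$ is empty, then $Z=Y_J$ and $W_t\le|Z-Y_{i_t}|^2$. In the remaining case, $S_0>0$ almost surely, and we use the weighted relative entropy
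$$H(\rho)=\sum_ec_e\Big(\rho^*_e\ln\frac{\rho^*_e}{\rho_e}-\rho^*_e+\rho_e\Big)\ge0.$$

*Capping.* For $\rho'=\operatorname{Cap}(\rho)$, we have
$$H(\rho')-H(\rho)=\sum_x\tau_x\rho^*(x)-\sum_{e=(x,z)}c_e\rho'_e\big(\exp(\tau_x/c_e)-1\big)\le\sum_x\tau_x\big(\rho^*(x)-\rho'(x)\big).$$
This is at most zero, since $\tau_x>0$ implies $\rho'(x)\ge(1-3\gamma)\alpha(x)\ge\rho^*(x)$. Thus $H(\rho^1)\le H(\rho^0)$, and in round $t$,
$$H(\rho^{t+1})-H(\rho^t)\le\eta\sum_ec_e\rho^*_eb_e-\sum_ec_e\rho^t_e\big(1-\exp(-\eta b_e)\big). \tag{3.9}$$

*One round.* Condition on $\theta$ and the earlier rounds. The function $h(u)=\ln(2-\exp(-u))$ has $h(0)=0$ and $h'(0)=1$. For $u\ge-1/10$, it satisfies
$$h''(u)=-\frac{2\exp(u)}{(2\exp(u)-1)^2}\ge-4,$$
so $h(u)\ge u-2u^2$ on this range. By (3.2), every $\eta b_e$ lies in this range.

Each $g$ in the set $\mathcal G$ for $\mu^{i_t}$ defines a vector $b$ by (3.2). It thus defines a vector $\psi_e=h(\eta b_e)$, for which $\exp(\psi_e)-1=1-\exp(-\eta b_e)$. The family $\mathcal F$ of these vectors does not depend on $\tilde\rho^t$, and $\ln(2\,\#\mathcal F)\le nL$ by Lemma 2.3. By (3.1) and the choice of $T$,
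$$qnL=S(\rho^t)L/T\le\tfrac14\eta\gamma\,S(\tilde\rho^t).$$
For the vector $b$ that the algorithm actually uses, Lemma 3.1 and (3.6) now give
$$\begin{aligned}\mathbb E\sum_ec_e\rho^t_e\big(1-\exp(-\eta b_e)\big)&\ge\eta\,\mathbb E\Big[\sum_ec_e\tilde\rho^t_e(b_e-2\eta b_e^2)-\frac\gamma4S(\tilde\rho^t)\Big]\\&\ge\eta\,\mathbb E\Big[(1-\gamma)W_t+\frac\gamma2S(\tilde\rho^t)-D\Big].\end{aligned}$$
Insert this and (3.5) into (3.9). The terms $D$ cancel, and we obtain
$$\mathbb E\Big[(1-\gamma)W_t+\frac\gamma2S(\tilde\rho^t)\Big]\le|Z-Y_{i_t}|^2+3\gamma|Y_J-Y_{i_t}|^2+\gamma S^*+\frac{H(\rho^t)-\mathbb EH(\rho^{t+1})}\eta. \tag{3.10}$$

*Initial value.* We have $c_e\rho^*_e\le S^*\le16\Psi(\alpha)$ and $c_e\rho^0_e=S_0/\#\mathcal E$. Hence
$$H(\rho^0)\le S^*\Big(L+\ln16+\ln\frac{\Psi(\alpha)}{S_0}\Big)+S_0.$$
Since $\ln16\le L$ and $4\ln n+2\le2L$, Lemma 2.4 yields $\mathbb EH(\rho^0)\le4LS^*+\Psi(\alpha)$. As $1/(\eta T)\le\gamma/(8L)$, it follows that
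$$\frac{\mathbb EH(\rho^0)}{\eta T}\le\gamma\big(S^*+\Psi(\alpha)\big).$$
Take full expectations in (3.10) and average over $t$. The entropy terms telescope, and $2S^*\le8|Y_J-\hat m|^2$ gives the claim. ∎

Our main theorem follows.

**Theorem 3.5.** *For all measures $\mu^1,\dots,\mu^N$, all weights and every dimension $d$, the output of Algorithm 1 satisfies*
$$\mathbb E\,\Phi(\tilde\pi)\le\mathbb E\,\Psi(\nu^{t_*})\le\Big(1+\frac1k+\varepsilon\Big)\Phi(\hat\pi).$$

*Proof.* The first inequality is Lemma 2.1. The index $i_t$ has law $\lambda$ and is independent of $\nu^t,J,J_1,\dots,J_k$. So $\mathbb EW_t=\mathbb E\Psi(\nu^t)$, and Lemma 3.4 and (3.8) give
$$\mathbb E\Psi(\nu^{t_*})\le\frac{1+1/k+16\gamma}{1-\gamma}\,\Phi(\hat\pi)\le\Big(1+\frac1k+19\gamma\Big)\Phi(\hat\pi).\qquad∎$$

Taking $k=\lceil2/\varepsilon\rceil$ and accuracy $\varepsilon/2$ gives the ratio $1+\varepsilon$ with $N+O(\varepsilon^{-4}\log n)$ OT problems.

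For many equally weighted measures, the plans computed during the learning can be reused. The number of OT problems is then the same as in [12].

**Theorem 3.6.** *Let $\lambda\equiv1/N$ and $N\ge280\,T/\varepsilon$. A variant of Algorithm 1 solves only $N-1$ OT problems, of the sizes given in Proposition 3.2, and returns a plan with*
$$\mathbb E\,\Phi(\tilde\pi)\le\Big(1+\frac1k+\varepsilon\Big)\Phi(\hat\pi),\qquad\#\operatorname{supp}\tilde\pi\le\sum_in_i-N+1+8nT^2.$$

*Proof.* Draw a uniform permutation $\sigma$, independently of $J_1,\dots,J_k$. Run steps 1–3 with $J=\sigma(1)$ and $i_t=\sigma(t+1)$, and draw $t_*$. Starting from $\mu^J$, glue as follows.

- Attach each $\nu^t$ to $\mu^J$ by the plan that performs the moves $\tilde\rho^t$ and leaves the other mass in place. Its cost is $S(\tilde\rho^t)$.
- Attach $\mu^{i_t}$ to $\nu^t$ by the plan from round $t$.
- Attach the remaining $N-T-1$ inputs to $\nu^{t_*}$ by newly computed optimal plans.

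This uses $N-1$ OT problems. By Lemma 2.1, attaching $\nu^t$ adds at most $8nT$ atoms, and attaching $\mu^i$ adds at most $n_i-1$. Let $X_i$ and $U_t$ be the coordinates with laws $\mu^i$ and $\nu^t$, and let $\tilde\pi$ be the law of $(X_1,\dots,X_N)$. It satisfies the support bound.

Let $\bar w$ and $\bar s$ be the averages over $t$ of $\mathbb EW_t$ and $\mathbb ES(\tilde\rho^t)$. The pair $(J,i_t)$ is uniform among pairs of distinct indices, and $R\ge0$. Hence Lemma 3.4 and (3.8) give
$$(1-\gamma)\bar w+\frac\gamma2\bar s\le\frac N{N-1}\Big(1+\frac1k+16\gamma\Big)\Phi(\hat\pi). \tag{3.11}$$

The measure $\nu^t$ depends on $\sigma$ only through $\sigma(1),\dots,\sigma(t)$. By exchangeability, $\mathbb E|X_{\sigma(r)}-U_{t_*}|^2=\bar w$ for $r>T+1$. Further, $|X_J-U_{t_*}|^2=S(\tilde\rho^{t_*})$, and the triangle inequality gives
$$|X_{i_t}-U_{t_*}|^2\le3\big(W_t+S(\tilde\rho^t)+S(\tilde\rho^{t_*})\big).$$
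Using (2.1) for $\tilde\pi$ and $T/N\le\gamma/14$, we get
$$\mathbb E\Phi(\tilde\pi)\le\frac1N\sum_i\mathbb E|X_i-U_{t_*}|^2\le\Big(1+\frac{2T}N\Big)\bar w+\frac{7T}N\bar s\le\frac{1+\gamma/7}{1-\gamma}\Big((1-\gamma)\bar w+\frac\gamma2\bar s\Big).$$
By (3.11) and $N/(N-1)\le1+\gamma/7$, the resulting factor is at most $(1+\gamma/7)^2(1+1/k+19\gamma)\le1+1/k+20\gamma$. ∎

### 3.2 Algorithm 2 – Greedy Algorithm

Put $\Lambda_r=\lambda_1+\dots+\lambda_r$. In our notation, the greedy algorithm of [12, Sec. 3.2] reads as follows.

> **Algorithm 2 (Greedy algorithm)**
>
> Start with $X_1$ of law $\mu^1$. For $r=2,\dots,N$, put $m_{r-1}=\sum_{i<r}\lambda_iX_i/\Lambda_{r-1}$ and extend the plan by a coordinate $X_r$ of law $\mu^r$ that minimizes $|X_r-m_{r-1}|$. Output the law $\tilde\pi$ of $(X_1,\dots,X_N)$.

The second bound in the next theorem is smaller than the bound $(2N^2-5)/3$ of [12, Thm. 3.7] for every $N\ge3$.

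**Theorem 3.7.** *For arbitrary weights, the output of Algorithm 2 satisfies*
$$\Phi(\tilde\pi)\le\frac{15}{\lambda_1+\lambda_2}\,\Phi(\hat\pi).$$
*If $\lambda_1\ge\dots\ge\lambda_N$, then*
$$\Phi(\tilde\pi)\le\big(\sqrt{4N+1}-2\big)^2\,\Phi(\hat\pi)\le4N\,\Phi(\hat\pi).$$

The lower bound of [12, Thm. 3.8] is $(N-H_N)/(1+\pi^2/6)$, where $H_N=\sum_{r\le N}1/r$. It can be raised as well.

**Theorem 3.8.** *For every $N\ge2$ and $\lambda\equiv1/N$, there are measures on $\mathbb R^2$ for which the output of Algorithm 2 is unique and*
$$\frac{\Phi(\tilde\pi)}{\Phi(\hat\pi)}>\frac{N-H_N}{\ln2}.$$

Both proofs are given in the appendix. For $N\ge10$, the last quotient exceeds $N$. So with equal weights, the worst case of the greedy algorithm is then strictly worse than that of the reference algorithm.

## 4 Discussion

The factor $2$ in [12, 13] is not a limit for methods built on two-marginal transport. Logarithmically many additional OT problems suffice to learn a sparse reference that is arbitrarily close to optimal.

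Our results are theoretical. The constants in $T$ are large, and we have not tested Algorithm 1 numerically. Its output can also have more atoms than the bound $\sum_in_i-N+1$ attained in [12]. In view of the hardness of approximation shown in [3], one should not expect a running time that is polynomial in $1/\varepsilon$ for unrestricted $d$.

Two questions remain open. We do not know whether a deterministic algorithm can achieve the guarantee of Theorem 3.5 with $O(N)$ OT problems of the same size and comparable additional work. For the greedy algorithm, the leading constant lies between $1/\ln2$ and $4$, and we have not determined it.

## A Proofs

Let $(X_i)$ be the greedy plan. Put
$$t_r=\lambda_r/\Lambda_r,\qquad V_r=\sum_{i\le r}\lambda_i|X_i-m_r|^2,\qquad D_r=|X_r-m_{r-1}|.$$
Define $\hat V_r$ and $\hat D_r$ in the same way from $(Y_i)$. Then $V_N=\Phi(\tilde\pi)$ and $\hat V_N=\Phi(\hat\pi)$. Expanding squares gives
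$$V_r=V_{r-1}+t_r\Lambda_{r-1}D_r^2,\qquad\hat V_r=\hat V_{r-1}+t_r\Lambda_{r-1}\hat D_r^2. \tag{A.1}$$

### A.1 Greedy Algorithm – Upper Bound

*Proof of Theorem 3.7.* The first greedy step is an optimal transport, so $V_2\le\hat V_2$. We show for $r\geq3$ and $K>0$ that
$$V_{r-1}\le K\hat V_{r-1}\quad\Longrightarrow\quad V_r\le\max\big\{K+t_r(1+\sqrt K)^2,\ 1+\sqrt K\big\}\,\hat V_r. \tag{A.2}$$

As in [12], glue $\hat\pi$ to $(X_1,\dots,X_{r-1})$ along the $i$-th coordinate, where $i<r$. Its $r$-th coordinate is a competitor for $X_r$, so $D_r\le|X_i-m_{r-1}|+|Y_i-Y_r|$. Take the quadratic mean over $i$ with weights $\lambda_i/\Lambda_{r-1}$. With $v=\hat V_{r-1}/\Lambda_{r-1}$, Minkowski's inequality and (2.1) for $(Y_1,\dots,Y_{r-1})$ give
$$D_r\le\sqrt{Kv}+\sqrt{v+\hat D_r^2}.$$
By the Cauchy–Schwarz inequality, $D_r^2\le(1+\sqrt K)^2v+(1+\sqrt K)\hat D_r^2$. Inserting this into (A.1) yields
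$$V_r\le\big(K+t_r(1+\sqrt K)^2\big)\hat V_{r-1}+(1+\sqrt K)(\hat V_r-\hat V_{r-1}),$$
which proves (A.2).

For $K\ge8/3$, the first entry of the maximum is the larger one. To solve the recursion $K_r=K_{r-1}+t_r(1+\sqrt{K_{r-1}})^2$, set
$$G(K)=(1+\sqrt K)^2\exp\Big(\frac2{1+\sqrt K}\Big)\ge(2+\sqrt K)^2+1.$$
The function $\ln G$ has derivative $(1+\sqrt K)^{-2}$ and is therefore concave. Hence $G(K_r)\le G(K_{r-1})\exp(t_r)$.

For arbitrary weights, start with $K_2=8/3$, for which $G(K_2)<15$. Since $\exp(t_r)\le\Lambda_r/\Lambda_{r-1}$, we get $K_N\le G(K_N)\le15/\Lambda_2$.

For decreasing weights, we have $t_r\le1/r$. Then (A.2) allows $K_2=1$, $K_3=7/3$ and $K_4=4$, which settles $N\le4$. For $N\ge5$, we use $G(4)<18$ and $1/r\le\ln\frac{2r+1}{2r-1}$ to obtain
$$(2+\sqrt{K_N})^2+1\le G(K_N)\le18\cdot\frac{2N+1}9=4N+2.\qquad∎$$

### A.2 Greedy Algorithm – Lower Bound

We use periodic measures on a large circle, as in [12], with different offsets.

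*Proof of Theorem 3.8.* Let $a_r=\int_0^1s^{r-1}/(1+s)\,ds$. Then $a_1=\ln2$, $0<a_r<1/r$ and $a_r+a_{r+1}=1/r$. Summing the identity $r(a_r^2-a_{r+1}^2)=a_r-a_{r+1}$ gives
$$\sum_{r=1}^Na_r^2=a_1-a_{N+1}+Na_{N+1}^2<\ln2.$$
Choose $\xi>0$ with $\sum_{r\le N}(a_r+\xi)^2<\ln2$. Put $p=2+2\xi$ and $z_r=(-1)^{r-1}(1-a_r)$.

By induction, the mean of $z_1,\dots,z_{r-1}$ is $(-1)^ra_r$ for $r\ge2$. Its distance to $z_r$ is $1$, and its distance to every other point of $z_r+p\mathbb Z$ is at least $1+2\xi$.

For an integer $M$, let $\varrho$ be the radius of a circle of circumference $Mp$, and define
$$\iota_M(s)=\varrho\,\big(\sin(s/\varrho),\,1-\cos(s/\varrho)\big).$$
Let $\mu^r$ be uniform on the $M$ points of $\iota_M(z_r+p\mathbb Z)$. As $M\to\infty$, we have $\iota_M(s)\to(s,0)$ locally uniformly. A chord is at least half as long as the shorter arc, so only the atoms $\iota_M(z_r+jp)$ with bounded $j$ lie in a given ball around the origin. Hence, for large $M$, the point $\iota_M(z_r)$ is the unique atom of $\mu^r$ nearest to the mean of $\iota_M(z_1),\dots,\iota_M(z_{r-1})$.

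All measures are invariant under the same $M$ rotations of the circle. Sending each rotated mean to its nearest atom is therefore feasible, and it is the unique optimal plan. By induction, $\tilde\pi$ is uniform on the rotations of $(\iota_M(z_1),\dots,\iota_M(z_N))$. By (A.1),
$$\lim_{M\to\infty}\Phi(\tilde\pi)=\frac1N\sum_{r=2}^N\Big(1-\frac1r\Big)=\frac{N-H_N}N.$$

For comparison, put $y_r=z_r$ for odd $r$ and $y_r=z_r+p$ for even $r$. Then $y_r$ has distance $a_r+\xi$ from $1+\xi$. The uniform plan on the rotations of $(\iota_M(y_1),\dots,\iota_M(y_N))$ is feasible, so
$$\limsup_{M\to\infty}\Phi(\hat\pi)\le\frac1N\sum_{r=1}^N(a_r+\xi)^2<\frac{\ln2}N.$$
The claim follows for large $M$. ∎
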